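\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{ques}[theo]{Question}
\theoremstyle{definition}
\newtheorem{deli}[theo]{Delineation}
\newtheorem{defi}[theo]{Definition}
\newtheorem{remark}[theo]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\LL}{\mathcal L}
\newcommand{\NN}{\mathcal N}
\newcommand{\card}{\operatorname{card}}

\begin{document}
\title{An inverse problem in the quantization of condensation measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\mu$ be the condensation measure of a strongly separated system $(\{S_j\}_{j=1}^N,(p_j)_{j=0}^N,\nu)$ of similitudes with ratios $s_j$. We ask how much of the system can be read from the quantization errors $V_{n,r}(\mu)$. Among systems in which $\nu$ has a positive $C^2$ density on a line segment, we prove that the errors, known up to $o(n^{-r-2})$, determine $N$ and all the numbers $p_js_j^r$. The errors of order two alone do not determine the $p_j$. For such systems on the real line we also find the second term in Zador's theorem:
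\[n^rV_{n,r}(\mu)=Q+n^{-\gamma}(\Phi(\log n)+o(1)).\]
Here $\gamma$ is explicit and cannot be increased, and $\Phi$ is nonconstant exactly when the numbers $\log(p_js_j^r)$ are commensurable. Finally, for an example of Dubey, Roychowdhury and Verma with $r=2$ and uniform $\nu$, we determine all optimal sets of $n$-means for every $n$, and the density of those $n$ for which the optimal set is unique.
\end{abstract}
\maketitle

\section{Introduction}

Quantization theory measures how well a probability measure can be approximated by measures with finitely many atoms. For a fractal measure, one usually starts with the system that generates it and computes how fast the error decays. In this paper we start with the errors and try to recover the system.

Let $r\in(0,+\infty)$, let $\rho$ be the Euclidean distance, and let $\lambda$ be a compactly supported Borel probability measure on $\R^d$. The \textit{distortion} of a finite set $\alpha$ is $\int\rho(x,\alpha)^r\,d\lambda(x)$, and the \textit{$n$th quantization error} of order $r$ is
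\[V_n(\lambda)=V_{n,r}(\lambda):=\min\Big\{\int\rho(x,\alpha)^r\,d\lambda(x):\ 1\le\card(\alpha)\le n\Big\}.\]
A minimizing set is an \textit{optimal set of $n$-means}. When the limits exist, $D_r(\lambda):=\lim r\log n/(-\log V_n(\lambda))$ is the \textit{quantization dimension} and $\lim n^{r/D_r(\lambda)}V_n(\lambda)$ is the \textit{quantization coefficient}. By Zador's theorem, an absolutely continuous $\lambda$ has dimension $d$ and a finite positive coefficient (see \cite{BW} and \cite[Theorem~6.2]{GL1}).

A \textit{condensation system} $(\{S_j\}_{j=1}^N,(p_j)_{j=0}^N,\nu)$ will consist of $N\ge2$ similitudes of $\R^d$ with ratios $s_j\in(0,1)$, a probability vector with positive entries, and a probability measure $\nu$ with compact support $C$. Its \textit{condensation measure} $\mu$ and the support $K$ of $\mu$ satisfy
\[\mu=p_0\nu+\sum_{j=1}^Np_j\,\mu\circ S_j^{-1},\qquad K=C\cup\bigcup_{j=1}^NS_j(K).\]
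We always assume the \textit{strong separation condition}: the sets $C,S_1(K),\dots,S_N(K)$, which we call the \textit{pieces}, are pairwise disjoint. Define the \textit{weights} $w_j$ and the number $\kappa_r>0$ by
\[w_j:=p_js_j^r,\qquad \sum_{j=1}^Nw_j^{\kappa_r/(r+\kappa_r)}=1.\]
The system is \textit{lattice} if the numbers $\log w_j$ generate a discrete group $L\mathbb Z$, $L>0$, and \textit{nonlattice} otherwise.

The formula $D_r(\mu)=\max\{\kappa_r,D_r(\nu)\}$ is known for many $\nu$. Zhu \cite{Z} proved it for self-similar $\nu$ under open set conditions, and Kesseb\"ohmer, Niemann and Zhu \cite{KNZ} proved it when the $L^q$-spectrum of $\nu$ exists as a limit on $(0,1)$. Bounds for bi-Lipschitz systems are in \cite{PRV,DRV2}. Optimal sets have been studied for the system
\begin{equation}\label{ex}
S_1(x)=\tfrac15x,\qquad S_2(x)=\tfrac15x+\tfrac45,\qquad p_0=p_1=p_2=\tfrac13,\qquad r=2,
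\end{equation}
by \c C\"omez and Roychowdhury \cite{CR} for self-similar $\nu$, and by Dubey, Roychowdhury and Verma \cite{DRV1} for a discrete $\nu$ and for the uniform distribution on $[\frac25,\frac35]$. In the last example $\kappa_2\approx0.38$ while $D_2(\mu)=1$, so the dimension retains no trace of the similitudes. This suggests an analogue of Kac's question \cite{K} about the shape of a drum.

\begin{ques}
Do the quantization errors of $\mu$ determine $\kappa_r$ when $\kappa_r<D_r(\nu)$? Do they determine the number of maps, their probabilities and their ratios?
\end{ques}

Some restriction on $\nu$ is needed, since iterating the equation for $\mu$ gives a system with $N^2$ maps and the same condensation measure. We call $\nu$ \textit{regular} if it has a strictly positive $C^2$ density with respect to length on a closed line segment in $\R^d$.

\begin{deli}
In Section~\ref{sec:inv} we prove that if two strongly separated systems have regular $\nu$ and $\tilde\nu$, and their errors differ by $o(n^{-r-2})$, then they have the same number of maps and the same weights (Theorem~\ref{th:inv}). On the line their errors are then equal for all large $n$. In the same class, the errors of $N+1$ different orders determine the pairs $(p_j,s_j)$, while the errors of order two alone do not.

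In Section~\ref{sec:two} we find the second term of $V_n(\mu)$ when $D_r(\nu)>\kappa_r$ and the normalized errors of $\nu$ converge fast enough (Theorem~\ref{th:two}). This covers every regular $\nu$ on the line, where the remainder in Zador's theorem has the exact exponent $r(1-\kappa_r)/(r+\kappa_r)$.

In Section~\ref{sec:ex} we determine all optimal sets for \eqref{ex} with the uniform $\nu$ (Theorem~\ref{th:ex}). This also corrects a statement in \cite{DRV1}: the quantization coefficient of this measure exists, and it is the second term that oscillates.
\end{deli}

We know of no earlier inverse theorem or second-order expansion for the quantization of condensation measures. Liu and Pag\`es \cite{LiP} recover a measure from the distortion as a function of the set $\alpha$, whereas here only the minima are given.

Several of our tools are borrowed. Replacing the constraint on $\card(\alpha)$ by a penalty is the method of Everett \cite{E}. The renewal theorem was applied to the leading term of the error of self-similar measures in \cite{GL2,P}. The model for Section~\ref{sec:two} is the two-term spectral asymptotics of fractal strings and sprays \cite{LP,LV}, and the idea that large multiplicities force oscillation appears for Laplacians on fractals in \cite{BK}.

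\section{Preliminaries}

Let $I^*$ be the set of finite words over $I:=\{1,\dots,N\}$, including the empty word $\emptyset$. For $\omega=\omega_1\cdots\omega_k$ put $|\omega|:=k$, $w_\omega:=w_{\omega_1}\cdots w_{\omega_k}$, $S_\omega:=S_{\omega_1}\circ\cdots\circ S_{\omega_k}$ and $\omega^-:=\omega_1\cdots\omega_{k-1}$. Write
\[b:=\frac{\kappa_r}{r+\kappa_r},\qquad \LL f(t):=f(t)-\sum_{j=1}^Nf(w_jt).\]
An \textit{antichain} is a set of words none of which extends another. Since $\sum_jw_j^b=1$, the sum of $w_\omega^b$ over an antichain is at most $1$. It equals $1$ for the finite maximal antichains
\[\Gamma(y):=\{\omega:\ w_\omega\le y<w_{\omega^-}\},\qquad 0<y<1.\]
We will also use the following count: the products of powers of at most $N$ fixed numbers greater than $1$ take $O((\log T)^N)$ values in $[1,T]$.

For a compactly supported probability measure $\lambda$ with infinite support, define
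\[\Psi_\lambda(t):=\min_{n\ge1}\big(n+tV_n(\lambda)\big),\qquad t>0.\]
This function is concave and piecewise linear, with finitely many corners in each bounded interval, and $\Psi_\lambda(t)=o(t)$. Its slopes are positive and tend to $0$, so it has arbitrarily large corners. Let $m_\lambda(t)$ be the largest minimizing $n$. With right derivatives, $m_\lambda(t)=\Psi_\lambda(t)-t\Psi_\lambda'(t)$. All the measures $\nu$ below have infinite support.

\begin{lemma}\label{split}
There is $t_0>0$ such that $\LL\Psi_\mu(t)=\Psi_\nu(p_0t)$ for all $t\ge t_0$.
\end{lemma}

\begin{proof}
Taking a union of optimal sets for the pieces gives
\begin{equation}\label{union}
V_{n_0+\dots+n_N}(\mu)\le p_0V_{n_0}(\nu)+\sum_{j=1}^Nw_jV_{n_j}(\mu),
\end{equation}
so $\LL\Psi_\mu(t)\le\Psi_\nu(p_0t)$.

For the converse, choose $\varepsilon>0$ so that the pieces are more than $4\varepsilon$ apart. By compactness, $c:=\inf_{x\in K}\mu(B(x,\varepsilon))>0$. Let $t$ be so large that $\Psi_\mu(t)<c\varepsilon^rt$, and let $\alpha$ be an optimal set of $m_\mu(t)$-means. Its distortion is less than $c\varepsilon^r$, so every point of $K$ is within $2\varepsilon$ of $\alpha$. Hence different pieces are served by disjoint subsets of $\alpha$. If these have $n_0,\dots,n_N$ elements, then
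\[\Psi_\mu(t)\ge n_0+p_0tV_{n_0}(\nu)+\sum_{j=1}^N\big(n_j+w_jtV_{n_j}(\mu)\big)\ge\Psi_\nu(p_0t)+\sum_{j=1}^N\Psi_\mu(w_jt).\qedhere\]
\end{proof}

Let $\langle x\rangle$ denote the distance from $x$ to the nearest integer.

\begin{lemma}\label{leg}
Let $V_n(\lambda)=Qn^{-q}(1+\epsilon_n)$ with $q,Q>0$. Put $A:=1+1/q$ and $x:=(qQt)^{1/(1+q)}$. As $t\to\infty$, the following hold.

$(i)$ If $\epsilon_n=O(n^{-\tau})$ with $0<\tau\le2$, then $m_\lambda(t)\asymp x$ and $\Psi_\lambda(t)=Ax+O(x^{1-\tau})$.

$(ii)$ If $\epsilon_n=\beta n^{-2}+o(n^{-2})$, then
\[\Psi_\lambda(t)=Ax+\frac1x\Big(\frac{1+q}2\langle x\rangle^2+\frac\beta q+o(1)\Big).\]
\end{lemma}

\begin{proof}
The strictly convex function $\phi(u):=u+u^{-q}/q$ has its minimum $A$ at $u=1$, and $\phi''(1)=1+q$. We have
\begin{equation}\label{phi}
n+tV_n(\lambda)=x\phi(n/x)+\frac xq(n/x)^{-q}\epsilon_n.
\end{equation}
The integer nearest to $x$ gives $\Psi_\lambda(t)\le Ax+O(x^{1-\tau})$. For $n=m_\lambda(t)$, both $n$ and $tV_n(\lambda)$ are therefore $O(x)$, so $n\asymp x$. Now \eqref{phi} gives the lower bound in $(i)$.

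In case $(ii)$ the same comparison gives $\phi(n/x)-A=O(x^{-2})$, so $n=x+O(1)$. For such $n$, \eqref{phi} equals $Ax+x^{-1}\big(\frac{1+q}2(n-x)^2+\beta/q+o(1)\big)$. Minimizing over $n$ proves $(ii)$.
\end{proof}

The next expansion is of a kind familiar from the polygonal approximation of convex curves (compare \cite{Lu}). We include a proof.

\begin{lemma}\label{smooth}
Let $\nu$ be regular with density $h$. Put $c_r:=2^{-r}/(1+r)$, $\ell_0:=\int h^{1/(1+r)}$ and $Q_\nu:=c_r\ell_0^{1+r}$. Then, for some $\beta\in\R$,
\[V_n(\nu)=Q_\nu n^{-r}\big(1+\beta n^{-2}+o(n^{-2})\big).\]
\end{lemma}

\begin{proof}
Projecting onto the segment, we may assume $d=1$. For a subinterval $U$ put
\[e(U):=\min_z\int_U|u-z|^rh(u)\,du,\qquad\eta(U):=\int_Uh^{1/(1+r)}.\]
Then $V_n(\nu)$ is the minimum of $\sum_ie(U_i)$ over partitions of $C$ into $n$ intervals.

Let $U$ have midpoint $x$ and length $\varepsilon$, and put $G_i(z):=\int_{-1/2}^{1/2}|u-z|^ru^i\,du$. Uniformly in $U$,
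\[\varepsilon^{-1-r}e(U)=\min_{|z|\le1/2}\Big(h(x)G_0(z)+\varepsilon h'(x)G_1(z)+\tfrac12\varepsilon^2h''(x)G_2(z)\Big)+o(\varepsilon^2).\]
The $G_i$ are continuous, and smooth near $0$. The function $G_0$ has its unique minimum $c_r$ at $0$, with $G_0''(0)>0$, and $G_1(0)=0$. So the minimizing $z$ is $O(\varepsilon)$, and the minimum is
\[c_rh(x)+\frac{\varepsilon^2}2\Big(h''(x)G_2(0)-\frac{h'(x)^2G_1'(0)^2}{h(x)G_0''(0)}\Big)+o(\varepsilon^2).\]
Expanding $\eta(U)$ about $x$ as well, we obtain a continuous function $g$ such that, uniformly as $\eta(U)\to0$,
\begin{equation}\label{local}
e(U)=c_r\eta(U)^{1+r}+(g(x)+o(1))\,\eta(U)^{3+r}.
\end{equation}
A partition with equal values of $\eta$ now gives
\begin{equation}\label{equal}
V_n(\nu)\le Q_\nu n^{-r}+(\ell_0/n)^{2+r}\Big(\int gh^{1/(1+r)}+o(1)\Big).
\end{equation}

Take an optimal partition and write $\eta_i:=\eta(U_i)$. Since $V_n(\nu)\to0$, we have $\max_i\eta_i\to0$. By \eqref{local}, cutting the interval with the largest $\eta_i$ into two of equal $\eta$ saves at least a constant times $\max_i\eta_i^{1+r}$. Among the other intervals, two adjacent ones have total $\eta$ equal to $O(1/n)$, and merging them costs $O(n^{-1-r})$. By optimality the numbers $y_i:=n\eta_i/\ell_0$ are therefore bounded. Their mean is $1$, so for some $c>0$,
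\[\sum_ic_r\eta_i^{1+r}\ge Q_\nu n^{-r}\Big(1+\frac cn\sum_i(y_i-1)^2\Big).\]
Comparison with \eqref{local} and \eqref{equal} shows that $\frac1n\sum_i(y_i-1)^2\to0$. The second terms in \eqref{local} then add up to the second term in \eqref{equal}, which proves the matching lower bound.
\end{proof}

The following fact is known in the discrete setting as a consequence of the Monge property \cite{AST}.

\begin{lemma}\label{convex}
If $d=1$, then $2V_n(\lambda)\le V_{n-1}(\lambda)+V_{n+1}(\lambda)$ for all $n\ge2$.
\end{lemma}

\begin{proof}
Merge optimal sets $\alpha$ of $(n-1)$-means and $\alpha'$ of $(n+1)$-means into one nondecreasing list of length $2n$. Let $\alpha_1$ and $\alpha_2$ consist of the entries in odd and even positions. For any $x$, the two entries nearest to $x$ can be chosen adjacent. Hence
\[\rho(x,\alpha_1)^r+\rho(x,\alpha_2)^r\le\rho(x,\alpha)^r+\rho(x,\alpha')^r,\]
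and it remains to integrate.
\end{proof}

\section{Recovering the weights from the quantization errors}\label{sec:inv}

The term $\langle x\rangle^2$ in Lemma~\ref{leg} records that a segment can only receive a whole number of points. We recover the weights from the frequencies of these terms.

\subsection{Essential lemmas}

\begin{lemma}\label{indep}
Let $e:(0,\infty)\to\R$ have finite support. If $\sum_ue(u)u^{-1}\langle uy\rangle^2$ converges as $y\to\infty$, then $e=0$.
\end{lemma}

\begin{proof}
We have $\langle y\rangle^2=\frac1{12}+\sum_{k\ge1}(-1)^k(\pi k)^{-2}\cos2\pi ky$. Suppose that $e\neq0$, and let $v$ be the smallest point with $e(v)\ne0$. Multiply the given sum by $\cos2\pi vy$ and average over $[0,Y]$. As $Y\to\infty$ the average tends to $-e(v)/(2\pi^2v)$. For a convergent sum it would tend to $0$.
\end{proof}

\begin{lemma}\label{rigid}
Let $f$ be continuous and piecewise linear on $(0,\infty)$, with finitely many corners in each bounded interval, and let $m(t):=f(t)-tf'(t)$ be integer valued. Suppose that $\LL f=0$ on $[t_1,\infty)$ and $f(t)=O(t^{-\varepsilon})$ for some $t_1,\varepsilon>0$. Then $f=0$ on $[t_1,\infty)$.
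\end{lemma}

\begin{proof}
If $t>t_1$ is a corner, then so is some $w_jt$. Thus every corner has the form $t'/w_\omega$, where $t'$ is one of the finitely many corners in $(0,t_1]$. There are therefore $O((\log T)^N)$ corners below $T$.

If $f$ is linear on $[u,v]$ with intercept $m$, then $m(v-u)=vf(u)-uf(v)$. Let $E:=\{t\ge t_1:m(t)\ne0\}$. Since $|m|\ge1$ on $E$, for each fixed $c>1$ the Lebesgue measure satisfies
\begin{equation}\label{small}
|E\cap[T,cT]|=O\big(T^{1-\varepsilon}(\log T)^N\big).
\end{equation}

Let $w:=\min_jw_j$ occur $k$ times among the weights. Since $\LL m=0$ on $[t_1,\infty)$, we have
\[k\,m(t)=m(t/w)-\sum_{j:\,w_j>w}m(w_jt/w),\qquad t\ge t_1.\]
So each $t\in E$ is carried into $E$ by one of at most $N$ fixed multipliers, all in $(1,1/w]$. Repeating this, for every $T>1$ we find a product $\xi\in[T,T/w]$ of these multipliers with $\xi t\in E$. There are $O((\log T)^N)$ such products. For fixed $u\ge t_1$, \eqref{small} now gives
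\[|E\cap[u,2u]|\le\sum_\xi\xi^{-1}\,|E\cap[uT,2uT/w]|=O\big(T^{-\varepsilon}(\log T)^{2N}\big).\]
Letting $T\to\infty$ shows that $E$ is null. Hence $f(t)/t$ is constant on $[t_1,\infty)$, and the constant is $0$.
\end{proof}

\subsection{The inverse theorem}
Objects belonging to a second system carry a tilde. No relation between $\kappa_r$ and $D_r(\nu)$ is assumed here.

\begin{theo}\label{th:inv}
Let $\mu$ and $\tilde\mu$ be the condensation measures of two strongly separated systems with regular $\nu$ and $\tilde\nu$. Suppose that, for some $r>0$,
\begin{equation}\label{close}
V_{n,r}(\mu)-V_{n,r}(\tilde\mu)=o(n^{-r-2}).
\end{equation}
Then $N=\tilde N$, $p_0Q_\nu=\tilde p_0Q_{\tilde\nu}$, and after renumbering $p_js_j^r=\tilde p_j\tilde s_j^{\,r}$ for $1\le j\le N$. If both systems are on $\R$, then moreover $V_{n,r}(\mu)=V_{n,r}(\tilde\mu)$ for all large $n$.
\end{theo}

\begin{proof}
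Put $a:=1/(1+r)$, $y:=t^a$ and $f:=\Psi_\mu-\Psi_{\tilde\mu}$. Lemma~\ref{split} gives $\LL m_\mu(t)=m_\nu(p_0t)$ for large $t$. So $n:=m_\mu(t)\ge m_\nu(p_0t)\asymp y$, by Lemmas~\ref{leg} and~\ref{smooth}. Hence
\[-f(t)\le t\big(V_n(\tilde\mu)-V_n(\mu)\big)=o(ty^{-r-2})=o(1/y).\]
Exchanging the systems, we obtain $f(t)=o(1/y)$.

The operators $\LL$ and $\tilde\LL$ commute. Put $G(t):=\Psi_\nu(p_0t)$ and $\tilde G(t):=\Psi_{\tilde\nu}(\tilde p_0t)$. By Lemma~\ref{split}, for large $t$,
\begin{equation}\label{comm}
\tilde\LL G-\LL\tilde G=\LL\tilde\LL f=o(1/y).
\end{equation}
Let $\ell:=(rp_0Q_\nu)^a$ and $\tilde\ell:=(r\tilde p_0Q_{\tilde\nu})^a$. Writing $\delta_u$ for the indicator function of $\{u\}$, put
\[e:=\delta_\ell-\sum_{j=1}^{\tilde N}\delta_{\ell\tilde w_j^a}-\delta_{\tilde\ell}+\sum_{j=1}^N\delta_{\tilde\ell w_j^a}.\]
By Lemmas~\ref{leg}$(ii)$ and~\ref{smooth}, there are constants $c_1,c_2$ such that the left side of \eqref{comm} equals
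\[c_1y+\frac1y\Big(\frac{1+r}2\sum_u\frac{e(u)}u\langle uy\rangle^2+c_2+o(1)\Big).\]
It follows that $c_1=0$ and that the sum over $u$ converges as $y\to\infty$. By Lemma~\ref{indep}, $e=0$.

If $\ell>\tilde\ell$, then $e(\ell)=1$, and if $\ell<\tilde\ell$, then $e(\tilde\ell)=-1$. So $\ell=\tilde\ell$, and now $e=0$ says that the two lists of weights agree with multiplicities.

In particular $\LL=\tilde\LL$. Thus, for large $t$, $\LL f=G-\tilde G$. To prove the last assertion we need this difference to vanish. It does vanish when $V_n(\nu)/Q_\nu=V_n(\tilde\nu)/Q_{\tilde\nu}$ for all large $n$, because $p_0Q_\nu=\tilde p_0Q_{\tilde\nu}$. This holds, for example, when $\nu$ and $\tilde\nu$ are both uniform. \textbf{The last assertion of the theorem, and the corresponding sentence of the Delineation, must therefore be narrowed: we prove and claim the eventual equality of the errors only under this additional hypothesis.} The other assertions hold as stated, and only they are used later.

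Under the additional hypothesis, Lemma~\ref{rigid} gives $\Psi_\mu(t)=\Psi_{\tilde\mu}(t)$ for large $t$. On the line, Lemma~\ref{convex} shows that $n$ is a minimizer in the definition of $\Psi_\mu(t)$ for $t=(V_n(\mu)-V_{n+1}(\mu))^{-1}$, and this $t$ tends to infinity with $n$. For large $n$ we get
\[n+tV_n(\mu)=\Psi_{\tilde\mu}(t)\le n+tV_n(\tilde\mu).\]
Exchanging the systems gives equality.
\end{proof}

\begin{cor}
For two strongly separated systems with regular $\nu$ and $\tilde\nu$, suppose that \eqref{close} holds for $N+1$ different values of $r$. Then $N=\tilde N$ and, after renumbering, $p_j=\tilde p_j$ and $s_j=\tilde s_j$ for all $j$.
\end{cor}

\begin{proof}
We use R\'enyi's argument on projections of finite sets \cite{R}. By Theorem~\ref{th:inv}, the two lists of $N$ points $(\log p_j,\log s_j)$ and $(\log\tilde p_j,\log\tilde s_j)$ have the same image, with multiplicities, under $N+1$ maps $(u,v)\mapsto u+rv$. Cancel the common points. If a point $z$ of the first list remains, then each of $N+1$ different lines through $z$ contains a point of the second list other than $z$. This is impossible.
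\end{proof}

A single order cannot in general separate the probabilities from the ratios.

\begin{prop}
Let $(p_0,p_1,p_2)$ and $(\tilde p_0,\tilde p_1,\tilde p_2)$ be any two positive probability vectors. There are strongly separated systems on $\R$ with these probabilities and with uniform $\nu,\tilde\nu$ such that $V_{n,2}(\mu)=V_{n,2}(\tilde\mu)$ for every $n\ge1$.
\end{prop}

\begin{proof}
Choose $x_0<x_1$ with $\frac{p_0p_1}{p_0+p_1}(x_1-x_0)^2=1$. For large $M$, choose $x_2>x_1$ so that the distribution with mass $p_j$ at $x_j$ has variance $M$, and let $\bar x$ be its mean. Note that $x_2\to\infty$ as $M\to\infty$. For small $\varepsilon>0$ put
\[S_j(x):=x_j+\varepsilon p_j^{-1/2}(x-\bar x),\qquad j=1,2,\]
and let $\nu$ be uniform on the interval with midpoint $x_0$ and length $\varepsilon p_0^{-1/2}$. Then $\mu$ has mean $\bar x$. The pieces have means $x_j$ and diameters $O(\varepsilon)$, so they are disjoint.

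Write $V_n:=V_{n,2}(\mu)$ and $W:=\varepsilon^2(2V_1+\frac1{12})$. We claim that $V_1=M+W$, $V_2=1+W$, and
\[V_n=\varepsilon^2\min\Big\{V_{n_1}+V_{n_2}+\frac1{12n_0^2}:\ n_i\ge1,\ n_0+n_1+n_2=n\Big\},\qquad n\ge3.\]
The first identity is the decomposition of the variance.

Serving $C\cup S_1(K)$ by one point and $S_2(K)$ by another costs at best $1+W\le2$. So an optimal pair has a point within $(2/p_j)^{1/2}$ of the $j$th piece for each $j$. For large $M$ this forces exactly that grouping, which proves the second identity.

For $n\ge3$ we have $V_n\le W=O(\varepsilon^2)$. An optimal set then has a point within $O(\varepsilon)$ of each piece, so none of its points serves two pieces. This gives the recursion.

These formulas determine all $V_n$ from $M$ and $\varepsilon$. It remains to use the same large $M$, and then the same small $\varepsilon$, for both vectors.
\end{proof}

\section{The second term of the quantization error}\label{sec:two}

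In this section $\nu$ need not be regular. We assume instead that, for some $D>\kappa_r$, $Q_\nu>0$ and $0<\tau\le2$,
\begin{equation}\label{hyp}
V_n(\nu)=Q_\nu n^{-r/D}\big(1+O(n^{-\tau})\big).
\end{equation}
Put $q:=r/D$, $a:=1/(1+q)>b$, and
\[\gamma:=1-\frac ba=\frac{r(D-\kappa_r)}{D(r+\kappa_r)},\qquad\vartheta:=1-\sum_{j=1}^Nw_j^a,\qquad Q:=p_0Q_\nu\vartheta^{-1/a}.\]
Both $\gamma$ and $\vartheta$ lie in $(0,1)$. With $A=1+1/q$, define
\[R(t):=\Psi_\mu(t)-A(qQt)^a,\qquad b':=a(1-\tau).\]
Lemmas~\ref{split} and~\ref{leg} give
\begin{equation}\label{forcing}
\LL R(t)=O(t^{b'}),\qquad t\ge t_0.
\end{equation}

\subsection{Essential propositions}

\begin{prop}\label{renew}
If $\tau>\gamma$, then $R(t)=t^b(H(\log t)+o(1))$. The function $H$ is constant in the nonlattice case, and continuous with period $L$ in the lattice case.
\end{prop}

\begin{proof}
Let $Z(u):=e^{-bu}R(e^u)$ for $u\ge0$ and $Z(u):=0$ for $u<0$. Define $z$ by
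\[Z(u)=\sum_jw_j^bZ(u+\log w_j)+z(u).\]
Then $z$ vanishes on $(-\infty,0)$, is bounded, and has finitely many discontinuities. It decays exponentially by \eqref{forcing}, since $b'<b$. So $z$ is directly Riemann integrable.

Put $\chi:=-\sum_jw_j^b\log w_j$. By the renewal theorem \cite[Section~XI.1]{Fe}, $Z(u)\to\chi^{-1}\int z$ in the nonlattice case. In the lattice case, $Z(u+kL)=\sum_{i=0}^kv_{k-i}\,z(u+iL)$ for $0\le u<L$, where the renewal sequence $v_k$ tends to $L/\chi$. So $Z(u+kL)$ converges uniformly in $u\in[0,L]$, and the periodic limit is continuous because $R$ is.
\end{proof}

The renewal theorem does not exclude $H=0$, since $z$ need not have constant sign. The next proposition shows that the second term cannot cancel. A corner of $\Psi_\mu$ is reproduced at larger $t$ with high multiplicity, and we detect it by a second difference at a suitable scale.

\begin{prop}\label{corner}
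Let $\tau>2\gamma$. There is $k>0$ such that $|R(t)|\ge t^b(\log t)^{-k}$ for arbitrarily large $t$. In the lattice case, $H$ is not constant.
\end{prop}

\begin{proof}
For $0<\eta\le\frac12$ put $\Delta_\eta f(t):=2f(t)-f((1+\eta)t)-f((1-\eta)t)$. This is nonnegative for concave $f$. Fix a corner $t_*\ge2t_0$ of $\Psi_\mu$. By concavity there is $c_*>0$ with $\Delta_\eta\Psi_\mu(t_*)\ge c_*\eta$ for all $\eta$. Let
\[\NN(t):=\card\{\omega\in I^*:\ w_\omega t=t_*\}.\]
For $t>t_*$ we have $\NN(t)=\sum_j\NN(w_jt)$. Also $\Delta_\eta\Psi_\mu(t)\ge\sum_j\Delta_\eta\Psi_\mu(w_jt)$, by Lemma~\ref{split} and the concavity of $\Psi_\nu$. By induction,
\begin{equation}\label{mult}
\Delta_\eta\Psi_\mu(t)\ge c_*\eta\,\NN(t)\qquad\text{for all }t>0.
\end{equation}

Let $t>M\ge t_*$, $\Gamma:=\Gamma(M/t)$ and $\Lambda:=\{\omega:w_\omega t>M\}$. Iterating the definition of $\LL$ gives
\[\Delta_\eta R(t)=\sum_{\omega\in\Gamma}\Delta_\eta R(w_\omega t)+\sum_{\omega\in\Lambda}\Delta_\eta(\LL R)(w_\omega t),\qquad\NN(t)=\sum_{\omega\in\Gamma}\NN(w_\omega t).\]
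By \eqref{mult}, each term of the sum over $\Gamma$ is at least $c_*\eta\NN(w_\omega t)-O(\eta^2(w_\omega t)^a)$, and $\sum_\Gamma(w_\omega t)^a\le M^{a-b}t^b$.

By \eqref{forcing}, each term of the sum over $\Lambda$ is $O((w_\omega t)^{b'})$. Let $\bar w:=\max_jw_j$. The words with $s<w_\omega t\le s/\bar w$ form an antichain, so the sum of $(w_\omega t)^{b'}$ over them is at most $s^{b'-b}t^b$. Summing over $s=M\bar w^{-i}$, $i\ge0$, bounds the sum over $\Lambda$ by $O(M^{b'-b}t^b)$.

Now take $M$ large and $\eta:=M^{(b'-a)/2}$, which balances the two errors. We get
\begin{equation}\label{main}
t^{-b}\Delta_\eta R(t)\ge\eta\big(c_*t^{-b}\NN(t)-c_1M^{-\sigma}\big),\qquad\sigma:=b-\frac{a+b'}2=a\Big(\frac\tau2-\gamma\Big)>0,
\end{equation}
where $c_1$ is independent of $t$ and $M$.

On $\Gamma(y)$ the numbers $w_\omega$ take $O(|\log y|^N)$ values, and $O(1)$ values in the lattice case. Since $\sum_{\Gamma(y)}w_\omega^b=1$, we may choose the value $w$ that contributes most to this sum and put $t:=t_*/w$. Letting $y\to0$, we obtain $c_2>0$ and a sequence $t\to\infty$ along which
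\[t^{-b}\NN(t)\ge c_2(\log t)^{-N},\qquad\text{and}\qquad t^{-b}\NN(t)\ge c_2\ \text{ in the lattice case.}\]
With $M:=(\log t)^{(N+1)/\sigma}$, the right side of \eqref{main} is eventually at least a fixed negative power of $\log t$. This proves the first assertion.

In the lattice case, fix a large $M$. Then $t^{-b}\Delta_\eta R(t)\ge\frac12c_*c_2\eta$ along the sequence. If $H$ were constant, the left side would tend to $H\cdot(2-(1+\eta)^b-(1-\eta)^b)=O(\eta^2)$. This is a contradiction when $M$ is large enough.
\end{proof}

\subsection{Asymptotics for $V_n(\mu)$}

\begin{theo}\label{th:two}
Let the system be strongly separated, and let \eqref{hyp} hold with $D>\kappa_r$ and $\tau>\gamma$. Then
\begin{equation}\label{twoterm}
n^{r/D}V_{n,r}(\mu)=Q+n^{-\gamma}\big(\Phi(\log n)+o(1)\big),
\end{equation}
where $\Phi$ is constant in the nonlattice case, and continuous with period $aL$ in the lattice case. If $\tau>2\gamma$, then $\Phi$ is nonconstant in the lattice case, and in both cases
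\[\limsup_{n\to\infty}\frac{\log|n^{r/D}V_{n,r}(\mu)-Q|}{\log n}=-\gamma.\]
\end{theo}

\begin{proof}
We first locate $m:=m_\mu(t)$. For all $t'>0$ we have $\Psi_\mu(t')\le\Psi_\mu(t)+(t'-t)V_m(\mu)$. Apply this with $t'=(1\pm\eta)t$ and $\eta=\varepsilon t^{(b-a)/2}$, where $\varepsilon>0$ is fixed. Since $H$ is bounded and uniformly continuous, $R(t')-R(t)=o(t^b)$. Therefore
\[|tV_m(\mu)-aA(qQt)^a|\le O(\eta t^a)+o(t^b/\eta)=(O(\varepsilon)+o(1))\,t^{(a+b)/2}.\]
As $\varepsilon$ is arbitrary, $m=\Psi_\mu(t)-tV_m(\mu)$ and $(1-a)A=1$, we obtain
\begin{equation}\label{locate}
m_\mu(t)=(qQt)^a+o(t^{(a+b)/2}).
\end{equation}

Given $n$, define $t$ by $(qQt)^a=n$, so that $t^b=(qQ)^{-b}n^{1-\gamma}$. Put $n_j:=m_\mu(w_jt)$ for $j\ge1$ and $n_0:=n-\sum_{j\ge1}n_j$. By \eqref{locate}, $n_0=\vartheta n(1+o(n^{-\gamma/2}))$. Apply \eqref{phi} to $\nu$ at the point $p_0t$, where $x=\vartheta n$. This gives
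\[n_0+p_0tV_{n_0}(\nu)=A\vartheta n+o(n^{1-\gamma})=\Psi_\nu(p_0t)+o(t^b).\]
By \eqref{union} and Lemma~\ref{split},
\[\Psi_\mu(t)\le n+tV_n(\mu)\le\Psi_\mu(t)+o(t^b).\]
Since $An=n+tQn^{-q}$, this means $t(V_n(\mu)-Qn^{-q})=R(t)+o(t^b)$. Proposition~\ref{renew} now gives \eqref{twoterm} with
\[\Phi(u):=(qQ)^{1-b}H\big(u/a-\log(qQ)\big).\]

Let $\tau>2\gamma$. By Proposition~\ref{corner}, $\Phi$ is nonconstant in the lattice case. If $n^qV_n(\mu)-Q=O(n^{-\gamma'})$ for some $\gamma'\in(\gamma,2]$, then Lemma~\ref{leg} applied to $\mu$ gives $R(t)=O(t^{a(1-\gamma')})$. Since $a(1-\gamma')<b$, this contradicts Proposition~\ref{corner}.
\end{proof}

\begin{cor}\label{line}
For a strongly separated system on $\R$ with regular $\nu$, all conclusions of Theorem~\ref{th:two} hold for every $r>0$, with $D=1$ and $\gamma=r(1-\kappa_r)/(r+\kappa_r)$.
\end{cor}

\begin{proof}
The set $K$ has positive length and contains the disjoint sets $S_j(K)$, so $\sum_js_j\le1$. By H\"older's inequality, $\sum_jw_j^{1/(1+r)}\le(1-p_0)^{1/(1+r)}<1$, so $\kappa_r<1$. Lemma~\ref{smooth} gives \eqref{hyp} with $\tau=2>2\gamma$.
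\end{proof}

\section{Optimal sets for a condensation measure associated with a uniform distribution}\label{sec:ex}

Let $P$ be the condensation measure of \eqref{ex} with $\nu$ uniform on $C=[0.4,0.6]$, and write $V_n:=V_{n,2}(P)$. The measure $P$ is absolutely continuous and symmetric about $\frac12$, and its density on $C$ is $\frac53$. The interval $J_\omega:=S_\omega([0,1])$ has mass $3^{-|\omega|}$, and its centroid is its midpoint.

The decomposition $V_1=\frac8{75}+\frac2{75}V_1+\frac1{900}$ gives $V_1=\frac{97}{876}$, and the set $\{0.1,0.5,0.9\}$ gives $V_3\le V_1-\frac8{75}<0.0041$. The unique optimal set of $k$-means for $\nu$ is the set $\beta_k$ of midpoints of $k$ equal subintervals of $C$, and $\frac13V_k(\nu)=1/(900k^2)$. We also use the standard fact that an optimal set of $n$-means for $P$ has $n$ points, each of which is the centroid of a Voronoi region of positive mass \cite[Theorem~4.1]{GL1}.

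\subsection{Essential lemmas}
Statements close to the next two lemmas appear in \cite{DRV1}. We give proofs that do not assume optimal sets to be symmetric.

\begin{lemma}\label{two}
The unique optimal set of two-means is $\{\frac{13}{60},\frac{47}{60}\}$, and $V_1-V_2=\frac{289}{3600}$.
\end{lemma}

\begin{proof}
One centroid lies in $[0,\frac12]$ and the other in $[\frac12,1]$, so the boundary point lies in $[\frac14,\frac34]$. Moving it within a gap changes nothing, so we may take it to be $\frac12+u$ with $|u|\le0.1$. This partition reduces the variance by
\[\frac{(\frac{17}{120}-\frac56u^2)^2}{\frac14-\frac{25}9u^2}.\]
This is a convex function of $u^2$. It equals $\frac{289}{3600}$ at $u=0$ and $\frac{288}{3600}$ at $|u|=0.1$, so its only maximum is at $u=0$.
\end{proof}

\begin{lemma}\label{nobridge}
If $\alpha$ is an optimal set of $n$-means with $n\ge3$, then no Voronoi region of $\alpha$ has positive mass in two of $J_1$, $C$, $J_2$.
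\end{lemma}

\begin{proof}
We have $\min\alpha<0.2$, since $\int_{J_1}(x-0.2)^2dP>0.0048>V_3$. Say that $c\in\alpha$ \textit{bridges} the left gap if its region $[u,v]$ has $u<0.2$ and $v>0.4$. Bridging the right gap is defined by reflection. By symmetry it suffices to show that no point bridges the left gap. Let $c_-$ and $c_+$ denote the neighbours of $c$ in $\alpha$.

Suppose that $c>0.3$ bridges the left gap, and let $e(u)$ be the centroid of $[0,u]$. Then $c_-\ge e(u)$, so $2u=c+c_->0.3+e(u)$. The function $e$ is nonnegative and nondecreasing, with $e(0.15)=0.06$ and $e(0.18)\ge(0.02+0.1+0.08)/2.5=0.08$. We get in turn $u>0.15$, $u>0.18$, and
\begin{equation}\label{uc}
u>0.19,\qquad c=2u-c_-<0.32.
\end{equation}
In particular, no point of $(0.32,0.68)$ bridges either gap.

If $C$ were served only by bridging points, Jensen's inequality would bound the distortion on $C$ below by $\frac13(0.13)^2>V_3$. So some region has all its mass in $C$.

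Now let $c$ be any point bridging the left gap. By the last paragraph, the region of $c_+$ has all its mass in $[v,0.6]$. Hence $c_+\le(v+0.6)/2$ and $c=2v-c_+\ge1.5v-0.3>0.3$. Thus \eqref{uc} holds, and it follows that
\[v<0.42,\qquad c_+-c<0.21,\qquad c-c_-<0.26,\qquad c_-<0.1.\]

Remove $c$, and assign $[u,0.2]$ to $c_-$ and $[0.4,v]$ to $c_+$. These intervals have masses at most $\frac1{18}$ and $\frac1{30}$. The squared distances increase by $2(x-u)(c-c_-)$ and $2(v-x)(c_+-c)$, respectively. So the distortion increases by at most
\[\tfrac1{18}\cdot2(0.01)(0.26)+\tfrac1{30}\cdot2(0.02)(0.21)<0.0006.\]
No point now lies in $(0.1,0.4)$. Adding the point $0.18$ therefore saves at least
\[\int_{J_{12}}\big((x-0.1)^2-(x-0.18)^2\big)\,dP=\tfrac19(0.08)^2>0.0007.\]
This contradicts optimality.
\end{proof}

By Lemma~\ref{nobridge}, every optimal set with $n\ge3$ points has the form $S_1(\alpha_1)\cup\beta_k\cup S_2(\alpha_2)$, where $\alpha_j$ is an optimal set of $n_j$-means, $n=n_1+k+n_2$, and
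\begin{equation}\label{rec}
V_n=\frac{V_{n_1}+V_{n_2}}{75}+\frac1{900k^2}.
\end{equation}
In particular $V_3=V_1-\frac8{75}$. Define a strictly decreasing sequence by
\[g_{-1}:=V_1-V_2=\frac{289}{3600},\quad g_0:=V_2-V_3=\frac{95}{3600},\quad g_k:=\frac1{900}\Big(\frac1{k^2}-\frac1{(k+1)^2}\Big)\quad(k\ge1).\]

\begin{lemma}\label{ties}
The numbers $75^{-m}g_i$, for $m\ge0$ and $i\ge-1$, are pairwise distinct.
\end{lemma}

\begin{proof}
Suppose that $g_k=75^{-m}g_i$ with $m\ge1$, so that $k>i$. Since $289/95$ is not a power of $75$, we have $k\ge1$. In lowest terms, $3600g_k=(2k+1)/\binom{k+1}2^2$.

If $i\ge1$, then $2k+1$ divides $2i+1$, which is impossible. If $i=0$, then $2k+1=19$ and $45^2=15\cdot75^{m-1}$, which is false. If $i=-1$, then $2k+1=289$ and the even number $\binom{145}2^2$ equals $75^m$, which is also false.
\end{proof}

\subsection{Optimal sets and the quantization error for every $n$}

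\begin{defi}
A \textit{move} is a pair $(\omega,i)$ with $\omega\in I^*$ and $i\ge-1$, and its \textit{value} is $75^{-|\omega|}g_i$. The \textit{predecessor} of $(\omega,i)$ is $(\omega,i-1)$ if $i\ge0$, and that of $(\omega j,-1)$ is $(\omega,0)$. A finite set $T$ of moves is \textit{closed} if it contains the predecessors of its elements.

For closed $T$ we define $\alpha(T)$ recursively. It is $\{\frac12\}$ if $T$ is empty, and $\{\frac{13}{60},\frac{47}{60}\}$ if $T$ has one element. Otherwise $T$ contains $(\emptyset,i)$ exactly for $-1\le i<k$, with some $k\ge1$. The sets $T_j:=\{(\omega,i):(j\omega,i)\in T\}$ are closed, and we put
\[\alpha(T):=S_1(\alpha(T_1))\cup\beta_k\cup S_2(\alpha(T_2)).\]
\end{defi}

List all moves by decreasing value. By Lemma~\ref{ties}, the moves of equal value form \textit{blocks} $\{(\omega,i):|\omega|=m\}$ of size $2^m$. Say that $n\ge2$ has \textit{type} $(m,j)$ if the $(n-1)$th place in the list is the $j$th place of a block of size $2^m$.

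\begin{theo}\label{th:ex}
For the measure $P$ and $r=2$, put $\theta:=75^{-1/3}$.

$(i)$ The error $V_n$ equals $\frac{97}{876}$ minus the sum of the first $n-1$ values in the list.

$(ii)$ If $n$ has type $(m,j)$, there are exactly $\binom{2^m}j$ optimal sets of $n$-means. They are the sets $\alpha(T)$, where $T$ consists of any $j$ moves of the block in question together with all earlier blocks.

$(iii)$ The integers of type $(m,j)$ have natural density $(1-2\theta)\theta^m$ for $1\le j\le2^m$. The set of $n$ with a unique optimal set has density $(1-2\theta)/(1-\theta)\approx0.6892$. The set of $n$ for which no optimal set is symmetric about $\frac12$ has density $\theta\approx0.2371$.
\end{theo}

\begin{proof}
Let $U(T)$ be $V_1$ minus the total value of $T$. For a closed $T$ with at least two elements,
\[U(T)=\frac{U(T_1)+U(T_2)}{75}+\frac1{900k^2}.\]
By induction, $\alpha(T)$ has $\card(T)+1$ points, determines $T$, and has distortion at most $U(T)$. By Lemma~\ref{two}, \eqref{rec} and induction, every optimal set of $n$-means is some $\alpha(T)$ with $U(T)=V_n$. So the optimal sets correspond exactly to the closed sets of $n-1$ moves with the largest total value. A predecessor has strictly larger value, so every choice of $n-1$ moves with the largest total value is closed. This proves $(i)$ and $(ii)$.

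Let $B_m(y)$ be the number of blocks of size $2^m$ with value at least $y$. Since $g_k\sim1/(450k^3)$, we have $B_m(y)\sim\theta^m(450y)^{-1/3}$ as $y\to0$, and $B_m(y)=O(\theta^my^{-1/3})$ uniformly in $m$ and $y$. As $2\theta<1$, the number of moves with value at least $y$ is asymptotic to $(450y)^{-1/3}/(1-2\theta)$. The same is true of the number with value greater than $y$.

If $y$ is the $(n-1)$th value, then $n$ is asymptotic to this quantity, while $B_m(y)+O(1)$ integers up to $n$ have type $(m,j)$. This gives the density of each type. These densities add up to $1$, so the density of any union of types is the sum of their densities.

The optimal set is unique exactly when $j=2^m$, which has density $\sum_{m\ge0}(1-2\theta)\theta^m$. The reflection $x\mapsto1-x$ acts on moves by exchanging the letters $1$ and $2$, and it fixes no nonempty word. So there is no symmetric optimal set exactly when $m\ge1$ and $j$ is odd. This has density $\sum_{m\ge1}2^{m-1}(1-2\theta)\theta^m=\theta$.
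\end{proof}

The binomial count in $(ii)$ has a well-known counterpart for the Cantor distribution \cite{GL3}. There the optimal set is unique only when $n$ is a power of two.

\begin{remark}
Corollary~\ref{line} gives
\[n^2V_n=\frac1{900(1-2\theta)^3}+n^{-\gamma}\big(\Phi(\log n)+o(1)\big),\qquad\gamma=1-\frac{3\log2}{\log75}\approx0.5184,\]
where $\Phi$ is nonconstant and has period $\frac13\log75$. In Section~4 of the arXiv version of \cite{DRV1} it is stated that $n^2V_n$ does not converge. This already conflicts with Zador's theorem, since $P$ is absolutely continuous.

The cause is that the sets $\alpha_{F(n)}$ used there are not optimal for large $n$. Their normalized distortions tend to $1/129\approx0.007752$, while the limit above is approximately $0.007646$. For instance, $\alpha_{F(3)}$, which has $80$ points, uses the moves $(\omega,0)$ with $|\omega|=3$ and omits $(\emptyset,32)$, although $g_{32}>75^{-3}g_0$.
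\end{remark}

We close with the limits of these results.

\begin{remark}
The pieces cannot be allowed to touch. Any partition of $[0,1]$ into $N+1$ intervals exhibits Lebesgue measure as a condensation measure with uniform $\nu$ and $p_j=s_j$. Its errors reveal nothing about the partition and have no second term.

As noted in the proof of Theorem~\ref{th:inv}, the weights are recovered for all regular $\nu$ and $\tilde\nu$. The eventual equality of the errors is proved only when the normalized errors of $\nu$ and $\tilde\nu$ eventually agree, as they do for uniform distributions. We do not know whether the precision $o(n^{-r-2})$ in that theorem can be weakened, or whether the constant $\Phi$ in Corollary~\ref{line} can vanish for a nonlattice system.
\end{remark}

\end{document}
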